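\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bs}{\boldsymbol{s}}

\begin{document}

\title[Short Proofs for Sums with Random Spectral Weights]{Short Proofs of the Limit Theorems for Sums with Random Spectral Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ch\'avez and Waldor proved four limit theorems for $\sum_{j=1}^n a_jX_j$, where the $a_j$ are the eigenvalues or singular values of the random graph $\mathcal{G}(n,p)$, $p\in(0,1)$ is fixed, and the $X_j$ are i.i.d.\ and independent of the graph. We give short proofs of all four that quote no theorem on random matrices. The first three follow from a count of closed walks of length four. They need only a finite variance and, for singular values, mean zero. The fourth, a law of large numbers, follows from one resolvent computation and needs only a finite mean.
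\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.)\ with mean zero and finite variance. The textbook proof of the central limit theorem compares their characteristic function with that of a normal variable, one factor at a time \cite[Sec.~27]{Billingsley}. The same comparison applies to a weighted sum
\[
a_1X_1+a_2X_2+\cdots+a_nX_n,
\]
as long as no single weight carries a noticeable share of $a_1^2+\cdots+a_n^2$.

Ch\'avez and Waldor \cite{CW} took the weights from the spectrum of an Erd\H{o}s-R\'enyi-Gilbert random graph and found limits that need not be normal. They obtained these limits by computing every moment. We show that the textbook comparison is enough once the first term is set aside. Exactly one weight is large, and this can be read from the sum of the fourth powers of the weights.

\subsection{Notation and Terminology}

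Fix $p\in(0,1)$, put $\sigma_p=\sqrt{p(1-p)}$, and let $n\geq2$. The random graph $G\sim\mathcal{G}(n,p)$ has $n$ labeled vertices, and each pair of distinct vertices is an edge with probability $p$, independently of the other pairs. We write $m$ for the number of edges and $A$ for the adjacency matrix. The eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$ of $A$ form the vector $\bl$. Their absolute values, arranged as $s_1\geq\cdots\geq s_n$, are the singular values and form the vector $\bs$.

For a matrix $M$, the operator norm is $\norm{M}$ and the sum of the singular values is $\norm{M}_{S_1}$. The number $\norm{A}_{S_1}$ is the \emph{energy} of $G$. The letter $i$ always denotes $\sqrt{-1}$.

\subsection{Statement of Results}

Throughout, $X_1,X_2,\ldots$ are i.i.d.\ copies of a real random variable $X$ and, as in \cite{CW}, they are independent of $G$. For $\ba=\bl$ or $\ba=\bs$, set
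\[
W_n(\ba)=\frac1n\sum_{j=1}^n a_jX_j.
\]
When $X$ has finite variance $\sigma^2$, we let $N_p$ be a centered normal variable of variance $p(1-p)\sigma^2$ that is independent of $X$.

\begin{theorem}\label{Thm:Eigen}
If $X$ has mean $\mu$ and finite variance $\sigma^2$, then
\[
W_n(\bl)\to p(X-\mu)+N_p\quad\text{in distribution.}
\]
\end{theorem}

\begin{theorem}\label{Thm:Singular}
If $X$ has mean zero and finite variance $\sigma^2$, then
\[
W_n(\bs)\to pX+N_p\quad\text{in distribution.}
\]
\end{theorem}

For normal $X$, the limit in Theorem \ref{Thm:Eigen} is a centered normal of variance $p^2\sigma^2+p(1-p)\sigma^2=p\sigma^2$, which is \cite[Thm.~1.1]{CW}. For symmetric sub-gaussian $X$ we have $\mu=0$ and obtain \cite[Thm.~1.2]{CW}. The sub-gaussian case of Theorem \ref{Thm:Singular} is \cite[Thm.~1.3]{CW}. The two theorems also answer \cite[Problem~8.2]{CW}, which asks whether the sub-gaussian hypothesis can be weakened.

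Unlike the eigenvalues, the singular values do not sum to zero, so a non-zero mean changes the scale of $W_n(\bs)$.

\begin{theorem}\label{Thm:Mean}
If $\E|X|<\infty$ and $X$ has mean $\mu$, then
\[
\frac{W_n(\bs)}{\sqrt n}\to\frac{8\mu}{3\pi}\sqrt{p(1-p)}\quad\text{in }L^1.
\]
\end{theorem}

Dividing by $\mu\neq0$ gives \cite[Thm.~1.4]{CW}, where $X$ has a moment generating function and the convergence is in distribution.

The only earlier proofs of the four theorems known to us are those in \cite{CW}. They expand moments over integer partitions by means of cumulants and Bell polynomials, control them with sub-gaussian inequalities, and sum the resulting series. They also invoke the semicircle law, the eigenvalue estimates of F\"uredi and Koml\'os \cite{FK}, and the asymptotic formula for the energy. None of these is assumed here. Beyond elementary probability and linear algebra, we use only L\'evy's continuity theorem and the triangle inequality for $\norm{\cdot}_{S_1}$.

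The ingredients that replace them are classical, and our contribution is to see that they suffice. Lemma \ref{Lem:Four} is an averaged form of the four-cycle argument of Chung, Graham and Wilson \cite{CGW}. Limits in which the large eigenvalues of a graph survive individually, while the others merge into a normal variable, also appear in the work of Bhattacharya, Das, Mukherjee and Mukherjee on quadratic forms \cite{BDMM}.

The case $X=1$ of Theorem \ref{Thm:Mean} is the energy formula, so we include a proof of it. The formula was derived from the semicircle law by Nikiforov \cite{Nikiforov} for $p=1/2$ and by Du, Li and Li \cite{DLL} for all $p$. We center $A$ as in \cite{DLL} and then use the standard resolvent approach to the semicircle law, which goes back to Pastur \cite{Pastur} (see \cite[Sec.~2.4]{Tao}). An integral formula of the kind introduced by Coulson \cite{Coulson} takes us straight from the resolvent to the energy, so the limiting spectral distribution is never needed.

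\subsection{Examples}

\begin{example}
An exponential variable $X$ with mean one is neither symmetric nor sub-gaussian. By Theorem \ref{Thm:Eigen}, $W_n(\bl)$ converges to $p(X-1)+N_p$. This law is skewed, since its third moment is $2p^3$.
\end{example}

\begin{example}
Let $X$ be the square of a standard normal variable. By the spectral theorem, $nW_n(\bl)$ has the law of $z^{\T}Az$, where $z$ is a standard normal vector independent of $G$. The limit is $p(X-1)+N_p$, with $N_p$ of variance $2p(1-p)$. After division by $\sqrt{2p}$, this agrees with \cite[Ex.~2.1]{BDMM}.
\end{example}

\subsection{Outline of the Paper}

Section \ref{Sec:Prereq} lists the linear algebra we use, and Section \ref{Sec:Lemma} records the comparison of characteristic functions. Section \ref{Sec:Asymptotics} contains the estimates for the random graph. Theorems \ref{Thm:Eigen} and \ref{Thm:Singular} are proved together in Section \ref{Sec:Proof12}, and Theorem \ref{Thm:Mean} in Section \ref{Sec:Proof3}. Sections \ref{Sec:Resolvents} and \ref{Sec:Energy} are needed only for Theorem \ref{Thm:Mean}. Section \ref{Sec:Closing} shows that finite variance cannot be dispensed with in the first two theorems.


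\section{Matrix Prerequisites}\label{Sec:Prereq}

\subsection{Adjacency Matrices}

We have $\tr A=0$ and $\tr A^2=2m$, and the Rayleigh quotient of the all-ones vector is $2m/n$. Hence
\begin{equation}\label{Basic}
\sum_{j=1}^n\lambda_j=0,\qquad
\sum_{j=1}^n\lambda_j^2=\sum_{j=1}^ns_j^2=2m\leq n^2,\qquad
s_1\geq\lambda_1\geq\frac{2m}{n}.
\end{equation}

\subsection{Resolvents}\label{Sec:Resolvents}

Let $H$ be a real symmetric matrix with eigenvalues $x_1,\ldots,x_n$, and let $t>0$. The matrix $R=(tI+iH)^{-1}$ is normal with eigenvalues $1/(t+ix_j)$, so $\norm{R}\leq1/t$. It also satisfies $R^{\T}=R$. When $H_{11}=0$, write
\[
H=\begin{pmatrix}0&h^{\T}\\ h&H'\end{pmatrix},\qquad
S=(tI+iH')^{-1},\qquad
v=\begin{pmatrix}1\\-iSh\end{pmatrix}.
\]
Block inversion gives
\begin{equation}\label{Schur}
R_{11}=\frac{1}{t+h^{\T}Sh},\qquad
R-\begin{pmatrix}0&0\\0&S\end{pmatrix}=R_{11}\,vv^{\T}.
\end{equation}
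The last matrix has rank one and norm at most $\norm{R}+\norm{S}\leq2/t$. Therefore
\begin{equation}\label{Minor}
|\tr R-\tr S|\leq 2/t.
\end{equation}


\section{A Comparison Lemma for Characteristic Functions}\label{Sec:Lemma}

The following is the usual estimate behind the central limit theorem.

\begin{lemma}\label{Lem:Compare}
Let $\varphi$ be the characteristic function of a random variable with mean zero and finite variance $\sigma^2$. There is a function $\omega$, with $\omega(r)\to\omega(0)=0$ as $r\downarrow0$, such that every finite family of real numbers $u_j$ satisfies
\[
\Big|\prod_j\varphi(u_j)-\exp\Big(-\frac{\sigma^2}{2}\sum_ju_j^2\Big)\Big|
\leq\omega\Big(\max_j|u_j|\Big)\sum_ju_j^2.
\]
\end{lemma}

\begin{proof}
For $r>0$, let $\omega(r)$ be the supremum of $|\varphi(u)-e^{-\sigma^2u^2/2}|/u^2$ over $0<|u|\leq r$. Both $\varphi(u)$ and $e^{-\sigma^2u^2/2}$ equal $1-\sigma^2u^2/2+o(u^2)$ as $u\to0$, so $\omega(r)\to0$. Now apply the inequality $|\prod y_j-\prod z_j|\leq\sum|y_j-z_j|$, which holds for complex numbers of modulus at most one.
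\end{proof}


\section{Spectral Estimates for Erd\H{o}s-R\'enyi-Gilbert Graphs}\label{Sec:Asymptotics}

\subsection{The Largest Weight}

Let $\ba$ be either $\bl$ or $\bs$, and put $w_j=a_j/n$.

\begin{lemma}\label{Lem:Four}
We have
\begin{equation}\label{Fourth}
\E\Big[(w_1-p)^4+\sum_{j\geq2}w_j^4\Big]\leq\frac6n.
\end{equation}
Consequently, in probability,
\begin{equation}\label{Weights}
w_1\to p,\qquad \max_{j\geq2}|w_j|\to0,\qquad \sum_{j\geq2}w_j^2\to p(1-p).
\end{equation}
\end{lemma}

\begin{proof}
In the sum $\tr A^4=\sum_{j,k,l,r}A_{jk}A_{kl}A_{lr}A_{rj}$, at most $2n^3$ terms have $j=l$ or $k=r$. Every other term either contains a diagonal entry and vanishes, or involves four distinct pairs of vertices and has mean $p^4$. Together with \eqref{Basic} and $\E[2m]=pn(n-1)$, this gives
\[
\E\sum_{j=1}^nw_j^4\leq p^4+\frac2n,\qquad w_1\geq0,\qquad \E w_1\geq p-\frac pn.
\]
For $x\geq0$ we have
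\[
(x-p)^4\leq x^4-p^4-4p^3(x-p),
\]
because the right side exceeds the left by $2p(x-p)^2(2x+p)$. Take $x=w_1$, add $\sum_{j\geq2}w_j^4$ to both sides, and take expectations. The right side becomes at most $2/n+4p^4/n$, which proves \eqref{Fourth}.

The first two limits in \eqref{Weights} follow by Markov's inequality. For the third, note that $\sum_{j\geq2}w_j^2=2m/n^2-w_1^2$ and that $2m/n^2\to p$ by the weak law of large numbers.
\end{proof}

\subsection{The Energy}\label{Sec:Energy}

Apply Section \ref{Sec:Resolvents} to $H=(A-\E A)/(\sigma_p\sqrt n)$. The diagonal of $H$ is zero. The entries above it are independent, with mean zero, variance $1/n$ and modulus at most $1/(\sigma_p\sqrt n)$. Put $g_n=g_n(t)=\frac1n\tr R$, and let $g=g(t)$ be the positive root of
\begin{equation}\label{Quadratic}
g(t+g)=1.
\end{equation}

\begin{lemma}\label{Lem:Resolvent}
For each $t>0$ we have $\E|g_n-g|\to0$.
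\end{lemma}

\begin{proof}
The vector $h$ is independent of $S$, and
\[
h^{\T}Sh-\frac1n\tr S=\sum_jS_{jj}\Big(h_j^2-\frac1n\Big)+\sum_{j<k}S_{jk}\,(2h_jh_k).
\]
The variables $h_j^2-1/n$ and $2h_jh_k$ with $j<k$ are pairwise orthogonal. Each has second moment at most $1/(\sigma_pn)^2$, since $\E h_j^4\leq1/(\sigma_pn)^2$ and $4\leq1/\sigma_p^2$. Conditioning on $S$, whose columns have length at most $1/t$, we get
\[
\E\Big|h^{\T}Sh-\frac1n\tr S\Big|^2\leq\frac{1}{\sigma_p^2n^2}\,\E\sum_{j,k}|S_{jk}|^2\leq\frac{1}{\sigma_p^2t^2n}.
\]
By \eqref{Schur}, $R_{11}(t+g_n)-1=R_{11}(g_n-h^{\T}Sh)$. The last bound, \eqref{Minor} and $|R_{11}|\leq1/t$ therefore give
\[
\E\big|R_{11}(t+g_n)-1\big|\leq\frac1{t^2}\Big(\frac{1}{\sigma_p\sqrt n}+\frac2n\Big).
\]
Relabeling the vertices shows that the same bound holds for every $R_{kk}$. Averaging over $k$ yields $\E|g_n(t+g_n)-1|\to0$. Finally, \eqref{Quadratic} implies
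\[
g_n(t+g_n)-1=(g_n-g)(t+g+g_n).
\]
The last factor has real part at least $t$, because $g>0$ and each $1/(t+ix_j)$ has positive real part. The lemma follows.
\end{proof}

\begin{proposition}\label{Prop:Energy}
We have $n^{-3/2}\norm{A}_{S_1}\to 8\sigma_p/(3\pi)$ in $L^1$.
\end{proposition}

\begin{proof}
The matrix $\E A$ has eigenvalues $p(n-1),-p,\ldots,-p$. Since $\norm{\cdot}_{S_1}$ satisfies the triangle inequality \cite{Fan}, the numbers $\norm{A}_{S_1}$ and $\sigma_p\sqrt n\,\norm{H}_{S_1}$ differ by at most $\norm{\E A}_{S_1}\leq2n$. It is thus enough to show that $\frac1n\norm{H}_{S_1}\to8/(3\pi)$ in $L^1$.

Sum the identity $|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+t^2}\,dt$ over the eigenvalues of $H$ to get
\[
\frac1n\norm{H}_{S_1}=\frac2\pi\int_0^\infty F_n(t)\,dt,\qquad
F_n(t)=\frac1n\sum_{j=1}^n\frac{x_j^2}{x_j^2+t^2}=1-t\operatorname{Re}g_n(t).
\]
By Lemma \ref{Lem:Resolvent}, $F_n(t)\to1-tg=g^2$ in $L^1$ for each $t>0$. Both $F_n$ and $g^2$ lie between $0$ and the integrable function $\min\{1,(\sigma_pt)^{-2}\}$, because $\tr H^2\leq n/\sigma_p^2$ and $g\leq\min\{1,1/t\}$. Dominated convergence gives $\int_0^\infty\E|F_n-g^2|\,dt\to0$. Substituting $t=1/g-g$, we conclude that, in $L^1$,
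\[
\frac1n\norm{H}_{S_1}\to\frac2\pi\int_0^\infty g(t)^2\,dt=\frac2\pi\int_0^1(1+g^2)\,dg=\frac{8}{3\pi}.\qedhere
\]
\end{proof}


\section{Proof of Theorems \ref{Thm:Eigen} and \ref{Thm:Singular}}\label{Sec:Proof12}

The eigenvalues sum to zero, so replacing every $X_j$ by $X_j-\mu$ leaves $W_n(\bl)$ unchanged. We may therefore assume in both theorems that $X$ has mean zero. Let $\varphi$ be its characteristic function and fix $t\in\mathbb{R}$. Then
\[
\E\big[e^{itW_n(\ba)}\,\big|\,G\big]=\varphi(tw_1)\prod_{j\geq2}\varphi(tw_j).
\]
By \eqref{Weights}, the first factor tends to $\varphi(pt)$ in probability. By \eqref{Weights} and Lemma \ref{Lem:Compare} with $u_j=tw_j$, the remaining product tends to $e^{-p(1-p)\sigma^2t^2/2}$ in probability. All factors have modulus at most one, so bounded convergence gives
\[
\E e^{itW_n(\ba)}\to\varphi(pt)\,e^{-p(1-p)\sigma^2t^2/2}=\E e^{it(pX+N_p)}.
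\]
By L\'evy's continuity theorem \cite[Thm.~26.3]{Billingsley}, pointwise convergence to a characteristic function implies convergence in distribution. This proves both theorems. \qed


\section{Proof of Theorem \ref{Thm:Mean}}\label{Sec:Proof3}

Write
\[
\frac{W_n(\bs)}{\sqrt n}=\mu\,n^{-3/2}\norm{A}_{S_1}+D_n,\qquad
D_n=n^{-3/2}\sum_{j=1}^ns_j(X_j-\mu).
\]
By Proposition \ref{Prop:Energy}, it remains to show that $\E|D_n|\to0$. If $X$ has finite variance $\sigma^2$, then conditioning on $G$ and using \eqref{Basic} gives $\E D_n^2\leq\sigma^2/n$. This already covers \cite[Thm.~1.4]{CW}.

In general, split $X_j$ into $X_j\mathbf{1}_{\{|X_j|\leq K\}}$ and $X_j\mathbf{1}_{\{|X_j|>K\}}$, and center each part. Apply the variance bound to the first part. For the second, use $\sum_js_j\leq n^{3/2}$, which follows from \eqref{Basic} and the Cauchy-Schwarz inequality. The result is
\[
\E|D_n|\leq\frac{K}{\sqrt n}+2\,\E\big[|X|\mathbf{1}_{\{|X|>K\}}\big].
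\]
Let $n\to\infty$ and then $K\to\infty$. \qed


\section{Closing Remarks and Open Questions}\label{Sec:Closing}

\begin{remark}
Finite variance is necessary in Theorems \ref{Thm:Eigen} and \ref{Thm:Singular}. Suppose $\E X^2=\infty$, let $\varphi$ be the characteristic function of $X$, and let $X'$ be an independent copy of $X$. Then $\E(X-X')^2=\infty$, and Fatou's lemma gives
\[
\frac{1-|\varphi(u)|^2}{u^2}=\E\,\frac{1-\cos\big(u(X-X')\big)}{u^2}\to\infty\qquad\text{as }u\to0.
\]
So for each $K>0$ we have $|\varphi(u)|\leq e^{-Ku^2}$ near $u=0$. Conditioning on $G$ and using \eqref{Weights}, we find that $\limsup_n|\E e^{itW_n(\ba)}|\leq e^{-Kp(1-p)t^2}$. Since $K$ is arbitrary, $|\E e^{itW_n(\ba)}|\to0$ for every $t\neq0$. Characteristic functions are continuous at $0$, so no constants $b_n$ make $W_n(\ba)-b_n$ converge in distribution.
\end{remark}

\begin{remark}
The skewed limits in Theorem \ref{Thm:Eigen} conflict with two intermediate statements of \cite{CW}, namely Lemma~4.1 and Proposition~4.2 of the arXiv version. That lemma asserts that $\sum_j\lambda_j^k=o(n^{1+k/2})$ for odd $k$. This fails for $k\geq3$, since \eqref{Weights} shows that $n^{-k}\sum_j\lambda_j^k\to p^k$ in probability. The main theorems of \cite{CW} are unaffected, because the terms concerned carry an odd cumulant of order at least three, and these vanish for normal or symmetric $X$.
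\end{remark}

We have not treated the Laplacian weights of \cite[Problem~8.1]{CW}. The first remark above also suggests the following question.

\begin{problem}
Let $X$ lie in the domain of attraction of a stable law of index $\alpha<2$. Which normalizations give $W_n(\bl)$ and $W_n(\bs)$ non-degenerate limits, and what are those limits?
\end{problem}


\end{document}
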